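\documentclass[9pt,twocolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\sn}[1]{|#1|_{\circ}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\begin{document}
\title{A synchronization criterion for Goodwin's oscillators with saturated coupling: a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proskurnikov and Cao (2017) gave an explicit inequality ensuring synchronization of identical Goodwin-type oscillators, coupled over a strongly connected balanced graph through a saturating nonlinearity. Their argument rests on incremental passivity and LaSalle's principle. We prove their theorem, exactly as stated, in two lines. The proof shows that the theorem is \emph{vacuous}: no bounded function obeys the growth condition imposed on the saturation.

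We therefore also study the criterion with this condition deleted and the other hypotheses retained. An elementary seminorm estimate shows that the original inequality gives exponential synchronization for all-to-all coupling with equal weights, and for undirected graphs if the dynamic blocks have affine outputs. For the remaining networks we prove the same after multiplying the algebraic connectivity by an explicit factor less than one. Such a factor cannot be avoided in general: three oscillators with a very long reaction chain, coupled in a directed ring, can satisfy the original inequality and have a non-synchronous periodic solution.
\end{abstract}

\section{Introduction}

Many biochemical rhythms are generated by a chain of reactions whose end product represses the first step. The standard model of this mechanism is \emph{Goodwin's oscillator} \cite{Goodwin}. Networks of such oscillators describe, for instance, populations of circadian cells \cite{Gonze}, and one wants to know how much coupling brings them to a common rhythm.

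For linear diffusive coupling, conditions in terms of the algebraic connectivity were derived from incremental passivity in \cite{Scardovi,Hamadeh}. Heterogeneous oscillators with sector-bounded couplings on undirected graphs were treated recently in \cite{Su}. Proskurnikov and Cao \cite{PC} observed that Michaelis--Menten kinetics has finite gains only on bounded sets, and saturated the inputs to keep the solutions in such a set. Their main result is the criterion \cite[Theorem~3]{PC}.\footnote{Statements and numbering refer to the arXiv version of \cite{PC}.} Its derivation combines a passivity lemma for one reaction, the secant-type theorem of \cite{Hamadeh}, an augmented system absorbing the saturation, and LaSalle's principle with limit-set detectability. We know of no other proof.

The contribution of this note is threefold. First, we prove the criterion as stated, by one application of the mean value theorem (Theorem~\ref{thm.main}). The proof is so short because the hypotheses are inconsistent, and so it says nothing about any actual network. Second, we delete the offending growth condition and prove synchronization directly (Theorem~\ref{thm.sync}). The threshold of \cite{PC} is recovered for all-to-all coupling with equal weights, and for undirected graphs with affine output maps. In the other cases our threshold is more restrictive by an explicit factor. Third, we show that without the growth condition the original threshold is in general false (Theorem~\ref{thm.example}). Thus no correct proof of the full statement can dispense with the inconsistent hypothesis.

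No result of \cite{PC} or \cite{Hamadeh} is used, but the tools are known. Synchronization was studied by contraction in general norms in \cite{Aminzare} and in seminorms in \cite{Jafarpour}. The spread $\max-\min$ and the Laplacian potential are classical Lyapunov functions for consensus \cite{Moreau,Olfati}. Our third seminorm adapts the geometrically weighted sums of sorted states of Hendrickx and Tsitsiklis \cite{HT}. The example imitates a delay by a chain of linear lags \cite{MacDonald}.

\section{A class of Goodwin-type networks with saturated coupling}

Superscripts number the oscillators and subscripts number their blocks. Capital letters denote vectors such as $X_i=(x_i^1,\ldots,x_i^N)^{\top}$, and $\one\dfb(1,\ldots,1)^{\top}$. Scalar functions act on vectors entrywise. We put $\|L\|\dfb\max_p\sum_q|L_{pq}|$.

\subsection{The oscillators and the protocol}

Let $n,N\ge2$. The oscillator $p=1,\ldots,N$ obeys
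\begin{equation}\label{cfs}
\begin{aligned}
\dot x_1^p&=-f_1(x_1^p)+u^p-g_n(y_{n-1}^p),\\
\dot x_i^p&=-f_i(x_i^p)+y_{i-1}^p,&&2\le i<n,\\
y_i^p&=g_i(x_i^p),&&1\le i<n.
\end{aligned}
\end{equation}
The inputs are given, for a gain $c>0$, by the protocol
\begin{equation}\label{proto}
U=g_0(-cLY_1).
\end{equation}
Here $(LZ)^p=\sum_qa_{pq}(z^p-z^q)$, with $a_{pq}\ge0$, defines the Laplacian of a strongly connected balanced graph. Hence $L\one=0$, $\one^{\top}L=0$ and
\begin{equation}\label{gap}
Z^{\top}LZ\ge\lambda_2\sum_p(z^p-\hat z)^2,\qquad \hat z\dfb\frac1N\sum_pz^p,
\end{equation}
where $\lambda_2>0$ is the second smallest eigenvalue of $(L+L^{\top})/2$. A solution \emph{synchronizes} if $x_i^p(t)-x_i^q(t)\to0$ as $t\to\infty$ for all $i,p,q$.

\subsection{The assumptions and the gains}

The hypotheses are those of \cite{PC}; we only split the first one in two.

\begin{assumption}\label{a1}
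(a) The function $g_0:\R\to[0,M_0]$ is smooth and $g_0'>0$.
(b) (\emph{Growth condition.}) The function $\nu(s)\dfb\inf_{|v|\le s}g_0'(v)$ satisfies $\nu(s)\to0$ and $s\nu(s)\to\infty$ as $s\to\infty$.
\end{assumption}

\begin{assumption}\label{a2}
The maps $f_i,g_i:[0,\infty)\to[0,\infty)$, $1\le i<n$, and $g_n:[0,\infty)\to[-M_n,0]$ are smooth and have positive derivatives. The integrals $\Phi_i(x)\dfb\int_1^xds/f_i(s)$ satisfy $\Phi_i(0)=-\infty$ and $\Phi_i(\infty)=\infty$.
\end{assumption}

\begin{assumption}\label{a3}
There are a set $\mathcal G\subseteq(0,\infty)^{n-1}$ and constants $\bar x_i$ such that a single oscillator, started in $\mathcal G$ and driven by any input with values in $[0,M_0]$, satisfies $\limsup_{t\to\infty}x_i(t)\le\bar x_i$ for all $i<n$.
\end{assumption}

These bounds determine the gains
\[
\gamma_i\dfb\max_{[0,\bar x_i]}\frac{g_i'}{f_i'}\quad(1\le i<n),\qquad
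\gamma_n\dfb\max_{[0,g_{n-1}(\bar x_{n-1})]}g_n',
\]
and, with $y_*\dfb g_1(\bar x_1)$, the constants
\[
m\dfb c\,\nu(c\|L\|y_*),\qquad \kappa\dfb-\frac1{\gamma_1}+\gamma_2\cdots\gamma_n.
\]

\section{Synchronization under the original assumptions}

The following statement is \cite[Theorem~3]{PC}.

\begin{theorem}\label{thm.main}
Let Assumptions~\ref{a1}--\ref{a3} hold and
\begin{equation}\label{strong}
m\lambda_2>\kappa.
\end{equation}
Then every solution of \eqref{cfs}, \eqref{proto} in which all oscillators start in $\mathcal G$ remains positive and synchronizes.
\end{theorem}
\begin{IEEEproof}
Being bounded and increasing, $g_0$ has a finite limit at $+\infty$. By the mean value theorem,
\begin{equation}\label{vacuous}
0\le s\nu(s)\le2\bigl(g_0(s)-g_0(s/2)\bigr)\xrightarrow[s\to\infty]{}0.
\end{equation}
So no function satisfies Assumption~\ref{a1}, and the claim holds vacuously.
\end{IEEEproof}

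\begin{remark}
The same proof applies to \cite[Theorem~2]{PC}, which also adopts Assumption~\ref{a1}. The functions offered as examples in \cite[eq.~(16)]{PC} have derivatives of order $|v|^{-1-\rho}$ at infinity, with $\rho>0$, in agreement with \eqref{vacuous}. Moreover, \eqref{vacuous} shows that $m\to0$ as $c\to\infty$ when $y_*>0$. For $\kappa>0$, inequality \eqref{strong} therefore fails for all large $c$, although it may hold for moderate $c$.
\end{remark}

\section{Synchronization without the growth condition}

From now on Assumption~\ref{a1}(b) is discarded. We distinguish three cases:
\begin{itemize}
\item[(A)] the graph is complete and its weights are equal;
\item[(B)] $L=L^{\top}$ and $g_1,\ldots,g_{n-1}$ are affine;
\item[(C)] all other networks.
\end{itemize}
Case (B) places no extra restriction on $f_i$, $g_0$ or $g_n$; in particular, it allows Michaelis--Menten degradation. Let $r\ge1$ be the ratio of the largest to the smallest value of $g_0'(v)$ for $|v|\le c\|L\|y_*$, and put
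\[
\theta\dfb
\begin{cases}
1&\text{in cases (A) and (B)},\\
2N^{-1}r^{-(N-1)/2}&\text{in case (C)}.
\end{cases}
\]

We measure the disagreement by a seminorm, and not by its square. The advantage is that a state vector and its output can then share one supporting functional $\xi$, so that no storage function is needed.

\begin{lemma}\label{lem.norm}
There is a seminorm $\sn{\cdot}$ on $\R^N$, vanishing exactly on the multiples of $\one$, with the following properties.
\begin{enumerate}
\item $\sn{h(Z)}\le\gamma\sn Z$ if $h$ is non-decreasing and $\gamma$-Lipschitz on an interval containing the entries of $Z$.
\item If $Y=g_i(X)$, $1\le i<n$, then some $\xi\in\R^N$ satisfies
\begin{gather}
\xi^{\top}Z\le\sn Z\ \ \forall Z,\ \text{with equality for }Z=X,Y,\label{p1}\\
\xi^{\top}h(X)\ge0\quad\text{for all non-decreasing }h,\label{p2}\\
\xi^{\top}DLY\ge\theta\lambda_2\sn Y\label{p3}
\end{gather}
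for all diagonal matrices $D$ with diagonal entries in $[1,r]$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
\emph{Case (A).} Take $\sn Z=\max_kz^k-\min_kz^k$ and $\xi^{\top}Z=z^p-z^q$, where $x^p$ is a largest and $x^q$ a smallest entry of $X$. Claim 1), \eqref{p1} and \eqref{p2} are immediate. Since $LY=\lambda_2(Y-\hat y\one)$ and $y^p\ge\hat y\ge y^q$, \eqref{p3} holds too.

\emph{Case (B).} Take $\sn Z=(Z^{\top}LZ)^{1/2}$ and $\xi=LX/\sn X=LY/\sn Y$, with $\xi=0$ if $\sn X=0$. The identity
\[
X^{\top}LZ=\tfrac12\sum_{p,q}a_{pq}(x^p-x^q)(z^p-z^q)
\]
gives 1) and \eqref{p2}, and the Cauchy--Schwarz inequality gives \eqref{p1}. Finally, $(LY)^{\top}DLY\ge Y^{\top}L^2Y\ge\lambda_2\sn Y^2$.

\emph{Case (C).} Let $s_k=k-(N+1)/2$ and $w_k=s_kr^{|s_k|}$ for $k=1,\ldots,N$. Take $\sn Z=\max_{\pi}\sum_kw_kz^{\pi(k)}$, the maximum being over all permutations. This is a seminorm because $w_{N+1-k}=-w_k$. As $w_k$ increases with $k$, the maximum is attained on the non-decreasing rearrangement $z^{(1)}\le\ldots\le z^{(N)}$. Summation by parts gives
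\begin{equation}\label{abel}
\sn Z=\sum_{j=1}^{N-1}W_j\bigl(z^{(j+1)}-z^{(j)}\bigr),\qquad W_j\dfb\sum_{k>j}w_k.
\end{equation}
For $j\ge N/2$ all terms of $W_j$ are positive, and so
\begin{equation}\label{W}
0<W_j\le r^{(N-1)/2}\,\frac{j(N-j)}2=\frac{j(N-j)}{\theta N}.
\end{equation}
The same holds for $j<N/2$ since $W_j=W_{N-j}$. Thus \eqref{abel} yields the kernel of the seminorm and claim 1). Renumber the oscillators so that $x^1\le\ldots\le x^N$, and let $\xi=(w_1,\ldots,w_N)^{\top}$. Then $\xi^{\top}h(X)=\sn{h(X)}$ for each non-decreasing $h$, which gives \eqref{p1} and \eqref{p2}.

The vector $\zeta=D\xi$ satisfies $\zeta_{k+1}-\zeta_k\ge1$. Indeed, if $s_k\ge0$, this difference is at least $w_{k+1}-rw_k=r^{s_k+1}$. The case $s_{k+1}\le0$ is symmetric, and for $s_k=-1/2$ the difference is at least $\sqrt r$. Let $\chi_j$ be the indicator vector of $\{k:k>j\}$. The entries of $L\chi_j$ sum to zero, and they are non-negative for $k>j$ and non-positive for $k\le j$. By \eqref{gap} and \eqref{W},
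\[
\zeta^{\top}L\chi_j\ge(\zeta_{j+1}-\zeta_j)\,\chi_j^{\top}L\chi_j\ge\lambda_2\frac{j(N-j)}N\ge\theta\lambda_2W_j.
\]
As $Y=y^1\one+\sum_j(y^{j+1}-y^j)\chi_j$, \eqref{p3} follows from \eqref{abel}.
\end{IEEEproof}

Synchronization is now obtained by adding up one inequality per block.

\begin{theorem}\label{thm.sync}
Let Assumptions~\ref{a1}(a), \ref{a2} and \ref{a3} hold and
\begin{equation}\label{strong1}
\theta m\lambda_2>\kappa,
\end{equation}
which in cases (A) and (B) is exactly \eqref{strong}. Then every solution of \eqref{cfs}, \eqref{proto} in which all oscillators start in $\mathcal G$ exists for all $t\ge0$, remains positive and synchronizes exponentially fast.
\end{theorem}
\begin{IEEEproof}
While the solution is positive, $\dot x_i^p\ge-f_i(x_i^p)$, that is, $\frac d{dt}\Phi_i(x_i^p)\ge-1$. Hence no coordinate reaches zero in finite time. The bounds $\dot x_1^p\le M_0+M_n$ and $\dot x_i^p\le g_{i-1}(x_{i-1}^p)$ exclude blow-up.

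Increase each $\bar x_i$ so slightly that \eqref{strong1} persists, which is possible by continuity, and keep the notation. By Assumption~\ref{a3}, after some time all $x_i^p$ stay in $[0,\bar x_i]$. Then $|(LY_1)^p|\le\|L\|y_*$, and the mean value theorem gives $U=g_0(0)\one-mDLY_1$, with $D=D(t)$ as in \eqref{p3}.

The function $\sn{X_i(t)}$ is locally Lipschitz. Let $t$ be a point of differentiability, and take $\xi$ from Lemma~\ref{lem.norm} for $X=X_i(t)$. By \eqref{p1}, $\xi^{\top}\one=0$ and $\sn{X_i(\cdot)}-\xi^{\top}X_i(\cdot)$ has a minimum at $t$, whence $\frac d{dt}\sn{X_i}=\xi^{\top}\dot X_i$. Applying \eqref{p2} to $h=f_i-g_i/\gamma_i$ gives $\xi^{\top}f_i(X_i)\ge\sn{Y_i}/\gamma_i$. Therefore Lemma~\ref{lem.norm} yields, almost everywhere,
\begin{align*}
\tfrac d{dt}\sn{X_1}&\le-(\gamma_1^{-1}+\theta m\lambda_2)\sn{Y_1}+\gamma_n\sn{Y_{n-1}},\\
\tfrac d{dt}\sn{X_i}&\le-\gamma_i^{-1}\sn{Y_i}+\sn{Y_{i-1}},\qquad 2\le i<n.
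\end{align*}
By \eqref{strong1}, $\gamma_1^{-1}+\theta m\lambda_2=\rho^{n-1}\gamma_2\cdots\gamma_n$ for some $\rho>1$. Put $\beta_i=\rho^{n-i}\gamma_i\cdots\gamma_n$ for $2\le i\le n$, and $V=\sn{X_1}+\sum_{i=2}^{n-1}\beta_i\sn{X_i}$. Then
\[
\dot V\le-(\rho-1)\sum_{i=1}^{n-1}\beta_{i+1}\sn{Y_i}.
\]
Claim 1) of Lemma~\ref{lem.norm}, applied to $g_i^{-1}$, gives $\sn{Y_i}\ge\sn{X_i}\min_{[0,\bar x_i]}g_i'$. Hence $\dot V\le-\alpha V$ for some $\alpha>0$. Since $\sn{\cdot}$ is a norm on $\R^N$ modulo $\one$, all differences $x_i^p-x_i^q$ decay exponentially.
\end{IEEEproof}

\section{Example: a rotating wave in a ring of three oscillators}

In this section we show that one cannot take $\theta=1$ throughout case (C). The first block of each oscillator will act almost as a relay, and the others almost as a delay by half a period. We begin with the wave profile.

Let $\delta=10^{-3}$, $\ell=\delta^{-3}$, $b=\ell/(1-3\delta)$ and $\sigma(x)=\tanh(x/\delta^2)$. Let $T$ be a sum of $\ell$ independent exponential random variables of rate $b$, and put $(Ky)(t)\dfb\mathbb E\,y(t-T)$. In other words, $K$ is the $\ell$-fold convolution with $be^{-bs}$, $s\ge0$. The mean of $T$ is $1-3\delta$ and its variance is below $\delta^3$. By Chebyshev's inequality,
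\begin{equation}\label{cheb}
\mathbb P(2\delta\le1-T\le4\delta)\ge1-\delta.
\end{equation}
We shall use Schauder's theorem: a continuous self-map of a non-empty closed convex subset of a Banach space has a fixed point if its image is relatively compact.

\begin{lemma}\label{lem.wave}
There are $\Gamma\in[2.3,2.4]$ and a $2$-periodic $C^1$ function $x$, with $|x|\le3$ and $x(0)=0<x(2/3)$, such that $y=\sigma(x)$ satisfies
\begin{equation}\label{wave}
\dot x(t)=-2y(t)+y(t+\tfrac23)-\Gamma\,(Ky)(t).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $\mathcal Y$ consist of the continuous $y:\R\to[-1,1]$ with $y(t+1)=-y(t)$ and $y\ge1-\delta$ on $[\delta,1-\delta]$. This set is non-empty, convex and closed in the uniform norm. For $y\in\mathcal Y$ put $z=-Ky$. Then $|z|\le1$ and $z(t)=\mathbb E\,y(t+1-T)$, so \eqref{cheb} gives
\[
z\ge(1-\delta)^2-\delta\ge1-3\delta\quad\text{on }[-\delta,1-5\delta].
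\]
Thus $J\dfb\int_0^1z\,dt\in[1-13\delta,1]$. Since $\int_0^1(1-y)\,dt\le5\delta$, the number
\[
I\dfb\int_0^1\bigl(2y(t)-y(t+\tfrac23)\bigr)dt=3\int_0^{2/3}y\,dt+\int_{2/3}^1y\,dt
\]
lies in $[\frac73-15\delta,\frac73]$. Put $\Gamma=I/J\in[2.3,2.4]$, and define $x$ by integrating \eqref{wave} from $x(0)=0$. The choice of $\Gamma$ gives $x(1)=0$, and hence $x(t+1)=-x(t)$. As $|\dot x|\le6$ and $x$ vanishes at the integers, $|x|\le3$. Furthermore,
\begin{align*}
\dot x&\ge-2+(1-\delta)+2.3(1-3\delta)>1&&\text{on }[-\delta,\tfrac13-\delta],\\
\dot x&\le-3(1-\delta)+2.4<0&&\text{on }[\tfrac13+\delta,1-\delta].
\end{align*}
The first line gives $x(t)\ge t$ on $[0,\frac13-\delta]$ and $x(1-\delta)=-x(-\delta)\ge\delta$. The second then gives $x\ge\delta$ on $[\frac13+\delta,1-\delta]$. Between these two intervals $x\ge\frac13-13\delta$. So $x\ge\delta$ on $[\delta,1-\delta]$, and $\sigma(x)\in\mathcal Y$ because $\tanh(1/\delta)>1-\delta$.

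The self-map $y\mapsto\sigma(x)$ of $\mathcal Y$ is continuous. Its values are $2$-periodic and have the common Lipschitz constant $6/\delta^2$, so its image is relatively compact by the Arzel\`a--Ascoli theorem. A fixed point provides the required $x$ and $\Gamma$.
\end{IEEEproof}

\begin{theorem}\label{thm.example}
For $N=3$ and $n=10^9+2$ there is a network \eqref{cfs}, \eqref{proto} on the directed ring that satisfies Assumptions~\ref{a1}(a), \ref{a2}, \ref{a3} with $\mathcal G=(0,\infty)^{n-1}$, satisfies inequality \eqref{strong}, and has a positive periodic solution that does not synchronize.
\end{theorem}
\begin{IEEEproof}
Let $c=1$ and $(LZ)^p=z^p-z^{p+1}$, with $p$ taken modulo $3$. Then $\|L\|=2$ and $\lambda_2=3/2$. With $\Gamma,x,y$ from Lemma~\ref{lem.wave}, choose smooth functions as follows:
\begin{itemize}
\item $g_0:\R\to[0,10]$ with $g_0'>0$, and $g_0(v)=5+v$ for $|v|\le4$;
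\item $g_1(s)=1+\sigma(s-4)$ and $f_1=g_1+\varphi$, where $\varphi$ is non-decreasing, $\varphi(0)=-g_1(0)$, $\varphi=7$ on $[1,7]$, and $\varphi(s)=s$ for $s\ge8$;
\item $f_i(s)=g_i(s)=bs$ for $2\le i\le n-1=\ell+1$;
\item $g_n:[0,\infty)\to[-6,0]$ with $0<g_n'\le\Gamma$, and $g_n(s)=\Gamma(s-1)-3$ on $[0,2]$.
\end{itemize}
Each $f_i$ vanishes at $0$ and grows linearly, so Assumption~\ref{a2} holds. We have $u-g_n\le16$, $f_1(s)\ge s$ for $s\ge8$, and $g_1<2$. Hence Assumption~\ref{a3} holds with $\bar x_1=16$ and $\bar x_i=2/b$ for $i\ge2$. It follows that $y_*<2$, $m=1$, $\gamma_1=\ldots=\gamma_{n-1}=1$ and $\gamma_n=\Gamma$. So
\[
m\lambda_2=1.5>1.4\ge\Gamma-1=\kappa.
\]

Write $\tau=t+2p/3$. Define $x_1^p(t)=4+x(\tau)\in[1,7]$ and, successively for $i=2,\ldots,n-1$,
\[
x_i^p(t)=\int_0^\infty e^{-bs}y_{i-1}^p(t-s)\,ds.
\]
These functions are positive and $2$-periodic, and they solve the equations in \eqref{cfs} for $i\ge2$. Also $y_1^p(t)=1+y(\tau)$ and $y_{n-1}^p(t)=1+(Ky)(\tau)\in[0,2]$. The right-hand side of the first equation in \eqref{cfs} is therefore
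\[
-\bigl(8+y(\tau)\bigr)+\bigl(5+y(\tau+\tfrac23)-y(\tau)\bigr)+\bigl(3-\Gamma(Ky)(\tau)\bigr),
\]
which equals $\dot x(\tau)$ by \eqref{wave}. Finally, $x_1^1(t)-x_1^3(t)=x(2/3)>0$ at every even integer $t$.
\end{IEEEproof}

\begin{remark}
Replace $L$ in this example by $(L+L^{\top})/2$. The numbers $\lambda_2$, $\|L\|$, $m$ and $\kappa>0$ do not change, but the network now belongs to case (A), and all its positive solutions synchronize. In particular, the hypotheses of Theorem~\ref{thm.sync} can be met.
\end{remark}

\begin{remark}
The argument of \cite{PC} does not use Assumption~\ref{a1}(b) in passing from \eqref{strong} to synchronization, so by Theorem~\ref{thm.example} it has a gap. In the proof of \cite[Lemma~1]{PC}, the variable slope $\Delta y/\Delta x$ is replaced by a constant lower bound, although it multiplies $\Delta\dot x\,\Delta x$, which has no fixed sign. A similar step occurs in the proof of \cite[Theorem~2]{PC}. The loss of incremental passivity caused by a nonlinear output map is discussed in \cite{Sepulchre}.
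\end{remark}

\section{Concluding remarks}

The main theorem of \cite{PC} follows from the single estimate \eqref{vacuous}, which also shows that it applies to no network. With the growth condition deleted, its threshold remains valid in cases (A) and (B), by an argument that needs neither passivity nor an invariance principle, and it is false in general.

In case (C) we have proved synchronization only under the more restrictive inequality \eqref{strong1}, and we do not claim that the factor $\theta$ is sharp. Our example uses a directed graph, a nonlinear map $g_1$ and a very long chain. It does not decide whether \eqref{strong} suffices for short chains, for undirected graphs with nonlinear outputs, or for directed graphs with affine outputs.

\end{document}
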